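# Dual Koopman Observers with Multiplicative Output Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual Koopman observer of Mohet, Mauroy and Winkin converges weakly for holomorphic systems attracted to a non-resonant equilibrium, provided that the output sees every slow Koopman mode. We extend it by letting the output mismatch multiply the observables. The new observer has a constant gain and a linear readout, and it is bilinear in its state and the measurement. For smooth dynamics on a torus, with no stability assumption, we show that a gain of differential order one achieves any prescribed exponential rate in a Sobolev reproducing kernel norm if and only if the output distinguishes states and tangent vectors. The construction extends to compact forward invariant subsets of $\mathbb R^n$, including those containing limit cycles or chaotic attractors. For bounded holomorphic vector fields that vanish at the origin and whose flow contracts the polydisc, we prove that a finite-rank gain achieves a given rate in the Hardy norm if and only if the linearization is detectable at that rate. In this setting, the overshoot at a large rate $|\beta|$ is at least $\exp(c|\beta|^n)$ for additive injection. If the linearization is observable, multiplicative injection needs at most $\exp(C|\beta|\log|\beta|)$ along each trajectory.

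*Key words:* nonlinear observers; Koopman operator; reproducing kernel Hilbert spaces; observability Gramian; Hardy space on the polydisc; peaking.

## 1 Introduction

The state of an observable linear system can be estimated at any exponential rate by a copy of the system, corrected through a constant gain. Nonlinear systems have no comparably simple recipe (see Bernard et al. (2022) for a survey). The most general designs immerse the plant in a stable linear filter (Kazantzis and Kravaris, 1998; Kreisselmeier and Engel, 2003; Andrieu and Praly, 2006). They can be made exponentially fast (Andrieu, 2014), but the estimate is obtained by inverting a nonlinear map.

The Koopman operator offers a way to keep the linear recipe at the price of a larger state space. Surana and Banaszuk (2016) worked with finitely many eigenfunctions, and Ye and Tang (2025) accounted for the truncation error. An exact infinite-dimensional formulation is due to Mohet et al. (2025), who estimate the reproducing function $k_{x(t)}$ with a Luenberger observer for the adjoint Koopman semigroup. Their main result, Theorem 22, concerns holomorphic flows on the polydisc with a stable equilibrium whose eigenvalues are simple and non-resonant. It gives weak convergence at a rate $\beta<0$ if the output sees all Koopman modes slower than $\beta$. They leave open the treatment of unstable systems and other attractors, the strong continuity of the semigroup, and the trade-off between speed and overshoot.

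Tang (2026) carried this observer over to Sobolev spaces and to a data-driven design. That work does not seek an exponential rate, and it remarks that exponential decay in the kernel space is unattainable for oscillatory or chaotic systems. In both papers, the correction is a linear combination of finitely many fixed vectors. We call such an injection *additive*.

The goal of this paper is to remove these restrictions by using more of the information in a measurement. The identity $h(x)=y$ implies that $k_x$ annihilates $(h_i-y_i)g$ for every observable $g$, whereas additive injection uses only $g=1$. We obtain three results.

- **Arbitrary smooth dynamics.** On a torus, a constant first-order gain yields norm convergence at any rate exactly when the output distinguishes states and tangent vectors (Theorem 8). Convergence holds from every normalized initial guess and is robust to noise. Compact forward invariant sets in $\mathbb R^n$ are covered by Corollary 9.
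- **The Hardy space.** In the setting of Mohet et al., without simplicity or non-resonance, the condition on all slow Koopman modes is replaced by a Hautus test on the Jacobian matrices. This test is necessary and sufficient for finite-rank gains, and convergence holds in norm (Theorem 13). The semigroup is shown to be strongly continuous (Proposition 11).
- **Overshoot.** In the same setting, additive injection has overshoot at least $\exp(c|\beta|^n)$ for large $|\beta|$. For $n\ge2$ and an observable linearization, multiplicative injection does asymptotically better (Theorem 14).

Under the hypothesis of Theorem 8, the existence of *some* exponential observer is known from the immersion designs above. What is new is that a copy of the dual Koopman system with a constant gain suffices, with no nonlinear inversion.

Several ingredients are borrowed. Measurements act by multiplication in the Zakai equation (Zakai, 1969) and in Perron–Frobenius filters (Miwa et al., 2026). The weighted distance between past outputs comes from Kreisselmeier and Engel (2003), and Gramian metrics were used for observers by Sanfelice and Praly (2016). Our gain is a nonlinear counterpart of Bass's Gramian gain (see Komornik, 1997). It is built from Gaussian mixtures as in Schoenberg (1938), and it is factored through a Lyapunov operator as in quadratic stabilization (Bernussou et al., 1989).

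Section 2 defines the observer, and Section 3 the observability notions. Section 4 treats smooth dynamics and Section 5 the Hardy space. Examples and conclusions follow in Sections 6 and 7. Two technical proofs are given in the appendix.

## 2 The dual Koopman system and multiplicative injection

### 2.1 Preliminaries

Consider the system
$$\dot x=F(x),\qquad x(0)=x_0,\qquad y=h(x), \tag{1}$$
with $n$ states, $m$ outputs and flow $\varphi^t$. Let $X$ be a reproducing kernel Hilbert space that contains the constants, so that $g(x)=\langle g,k_x\rangle$. Inner products are linear in the first argument.

The Koopman semigroup $K(t)g=g\circ\varphi^t$ has generator $A=F\cdot\nabla$. The dual Koopman system $\dot f=A^*f$, $f(0)=k_{x_0}$, has the solution $k_{x(t)}$. We set
$$X_0=\{f\in X:\langle f,1\rangle=0\}.$$
The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 The observer and its solutions

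A *gain* is a family of linear operators $D_1,\dots,D_m$ acting on observables, independent of $t$ and $y$, such that $D_i1=0$. Put
$$G(y)g=Ag+\sum_{i=1}^m(h_i-y_i)\,D_ig .$$

**Definition 1.** The *dual Koopman observer with multiplicative injection* is
$$\dot{\hat f}(t)=G(y(t))^*\hat f(t),\qquad \langle\hat f(0),1\rangle=1. \tag{2}$$
A *solution* is a continuous $X$-valued function such that, for all $g$ in a test space $\mathcal D$, the map $\langle\hat f(\cdot),g\rangle$ is locally absolutely continuous with derivative $\langle\hat f(t),G(y(t))g\rangle$. The estimate of $g(x(t))$ is $\langle g,\hat f(t)\rangle$.

This is the pseudo-weak notion of solution of Mohet et al. (2025). The space $\mathcal D$ is specified in Sections 4 and 5.

Since $h_i-y_i(t)$ vanishes at $x(t)$, the function $k_{x(t)}$ solves (2). Hence the error $\varepsilon=\hat f-k_{x(\cdot)}$ satisfies
$$\dot\varepsilon=G(y(t))^*\varepsilon .$$
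It remains in $X_0$, because $G(y)1=0$.

A gain is *additive* if $D_ig=\langle g,L_i\rangle1$ with $L_i\in X_0$. In that case (2) becomes
$$\dot{\hat f}=A^*\hat f+L(C_h\hat f-\bar y),\qquad C_hf=(\langle f,h_i\rangle)_{i=1}^m,$$
which is the observer of Mohet et al.

**Definition 2.** Let $\beta<0$. The observer converges

1. *in norm at rate $\beta$* if, for each $x_0$ and $\beta_1>\beta$, there is $M$ such that $\|\varepsilon(t)\|\le Me^{\beta_1t}\|\varepsilon(0)\|$ for all $t\ge 0$ and all $\varepsilon(0)\in X_0$;
2. *weakly at rate $\beta$* if $e^{-\beta_1t}\langle\varepsilon(t),g\rangle\to0$ for all $x_0$, all $\beta_1>\beta$, all $g\in\mathcal D$ and all initial guesses of the form $k_{\hat x_0}$.

The second property is the conclusion of Theorem 22 of Mohet et al.

## 3 Observability and detectability

**Definition 3.** A smooth system (1) is *regularly observable* on a forward invariant set $S$ if

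1. for distinct $x,z\in S$, there is $t\ge0$ with $h(\varphi^t(x))\ne h(\varphi^t(z))$;
2. for $x\in S$ and $v\in\mathbb R^n\setminus\{0\}$, there is $t\ge0$ with $(h\circ\varphi^t)'(x)v\neq0$.

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^n$, with distance $|x-z|$.

**Lemma 4.** *If a smooth system on $\Omega$ is regularly observable on $\Omega$, then the maps $h\circ\varphi^{-s}$, $s\ge0$, separate points and tangent vectors.*

**PROOF.** The unit tangent bundle is compact. By condition 2, there are finitely many times $t_j\ge0$ for which $x\mapsto(h(\varphi^{t_j}(x)))_j$ is an immersion. This map separates all pairs with $0<|x-z|<\delta$, for some $\delta>0$. The pairs with $|x-z|\ge\delta$ form a compact set, so finitely many further times separate them, by condition 1. It remains to compose with the diffeomorphism $\varphi^{-\tau}$, where $\tau$ is the largest time used. ■

For systems with an equilibrium, we also use a spectral notion.

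**Definition 5.** A pair of linear operators $(\mathcal C,\mathcal A)$ is *$\beta$-detectable* if every eigenvalue of $\mathcal A$ that has an eigenvector in $\ker\mathcal C$ has real part at most $\beta$.

## 4 The dual Koopman observer for smooth dynamics

In this section, $F$ and $h$ are real and smooth on $\Omega$. We take the real spaces
$$X=H^\sigma(\Omega),\qquad \mathcal D=H^{\sigma+1}(\Omega),\qquad \sigma>n/2+1 .$$
The Riesz map identifies observer states isometrically with distributions in $H^{-\sigma}$, and $k_x$ with the Dirac mass $\delta_x$. We write $(\mu,g)$ for the duality pairing, and $H_0^{s}$ for the elements of $H^s$ with $(\mu,1)=0$.

### 4.1 Well-posedness

A *first-order gain* has the form
$$D_i=\ell_i\cdot\nabla+E_i,$$
where $\ell_i$ is a vector field of class $C^{\lceil\sigma\rceil+2}$ and $E_i$ is bounded on $H^\sigma$, with $E_i1=0$. For a locally bounded measurable signal $y$, we then have $G(y(t))=V_t\cdot\nabla+E(t)$, where
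$$V_t=F+\sum_i(h_i-y_i(t))\ell_i,\qquad E(t)=\sum_i(h_i-y_i(t))E_i .$$

Composition with the flow of $V_t$ is strongly continuous and locally uniformly bounded on $H^s$ for $0\le s\le\sigma+1$, by the chain rule and interpolation. Testing against transported smooth functions shows that (2) is equivalent to Duhamel's formula for the adjoint transport, with the bounded perturbation $E(t)^*$. Hence (2) has a unique solution. The same holds with an added forcing term in $L^1_{\rm loc}(\mathbb R_+;H^{-\sigma})$.

### 4.2 Construction of the gain

Suppose that the system is regularly observable on $\Omega$. Fix an even integer $N>n+2\sigma$ and put $r=2N+4$. There is $\omega\ge0$ such that $\|h\circ\varphi^{-s}\|_{C^{r+1}}\le Ce^{\omega s}$ for $s\geq 0$. For $\theta>\omega$, define
$$T:\Omega\to L^2(\mathbb R_+;\mathbb R^m),\qquad T(x)(s)=e^{-\theta s}h(\varphi^{-s}(x)),$$
and
$$u(x,z)=\|T(x)-T(z)\|^2,\qquad W(x)=T'(x)^*T'(x).$$

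The map $T$ is of class $C^r$, and it is an injective immersion by Lemma 4. Therefore $W(x)$ is positive definite and $u(x,z)\ge c|x-z|^2$. Differentiating $u(\varphi^t(x),\varphi^t(z))$ at $t=0$ gives
$$F(x)\cdot\nabla_xu+F(z)\cdot\nabla_zu=|h(x)-h(z)|^2-2\theta u. \tag{3}$$

Next, let $q=\sigma-n/2>1$ and
$$\rho(\lambda)=\min\{\lambda^{-1/2},\lambda^{-q}\},\qquad \Psi(v)=\int_0^\infty(e^{-\lambda v}-1)\,\rho(\lambda)\frac{d\lambda}{\lambda}.$$
Since $\rho$ is integrable, $\Psi\in C^1[0,\infty)$. Let $\mathcal P$ be the integral operator on $\Omega$ with kernel $\Psi(u(x,z))$.

For $\mu\in H^{-\sigma}$, expanding $e^{2\lambda\langle T(x),T(z)\rangle}$ in a power series, which converges in $C^r(\Omega\times\Omega)$, gives
$$\mathcal Q_\lambda(\mu):=(\mu\otimes\mu,e^{-\lambda u})=\sum_{j\ge0}\frac{(2\lambda)^j}{j!}\big\|(\mu,e^{-\lambda\|T\|^2}T^{\otimes j})\big\|^2\ge0. \tag{4}$$
For smooth $\mu$ with $(\mu,1)=0$, it follows that
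$$(\mu,\mathcal P\mu)=\int_0^\infty\mathcal Q_\lambda(\mu)\,\rho(\lambda)\frac{d\lambda}\lambda\ge0. \tag{5}$$

**Proposition 6.** *The following assertions hold.*

1. *The operator $\mathcal P$ is bounded from $H^{-\sigma}$ to $H^\sigma$. So is the operator with kernel $\Psi'(u)R$, whenever $R\in C^{2N+2}(\Omega\times\Omega)$ and $R(x,z)=O(|x-z|^2)$.*
2. *For all $\mu\in H_0^{-\sigma}$, one has $(\mu,\mathcal P\mu)\ge c\|\mu\|_{-\sigma}^2$.*

The proof is in the appendix.

Thus $|\mu|_{\mathcal P}=(\mu,\mathcal P\mu)^{1/2}$ is an equivalent Hilbert norm on $H_0^{-\sigma}$. By the Lax–Milgram lemma, each $g\in H^\sigma$ determines a unique $\mu_g\in H_0^{-\sigma}$ such that $g-\mathcal P\mu_g$ is constant. The map $g\mapsto\mu_g$ is bounded and vanishes on constants.

Define
$$\ell_i=-\tfrac12W^{-1}\nabla h_i,\qquad R_i(x,z)=h_i(x)-h_i(z)+\ell_i(x)\cdot\nabla_xu(x,z).$$
Both are of class $C^{r-1}$. Since $\nabla_xu=2W(x)(x-z)+O(|x-z|^2)$, we have $R_i=O(|x-z|^2)$. Let $\mathcal E_i$ be the operator with kernel $-\Psi'(u)R_i$. By Proposition 6,
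$$D_ig=\ell_i\cdot\nabla g+\mathcal E_i\mu_g \tag{6}$$
is a first-order gain. It satisfies a Lyapunov inequality that does not depend on the measurement.

**Lemma 7.** *For the gain (6), every $y\in\mathbb R^m$ and every $\mu\in H_0^{1-\sigma}$,*
$$2(\mu,G(y)\mathcal P\mu)\le-\theta\,(\mu,\mathcal P\mu).$$

**PROOF.** The operator $G(y)$ is bounded from $H^\sigma$ to $H^{\sigma-1}$, so both sides are continuous on $H_0^{1-\sigma}$. We may therefore take $\mu$ smooth.

Since $\mu_{\mathcal P\mu}=\mu$, the function $D_i\mathcal P\mu$ is obtained from $\mu$ by the kernel
$$\Psi'(u)\,(\ell_i\cdot\nabla_xu-R_i)=-\Psi'(u)\,(h_i(x)-h_i(z)).$$
Hence $G(y)\mathcal P\mu$ is obtained by the continuous kernel
$$\kappa(x,z)=\Psi'(u)\big[F(x)\cdot\nabla_xu-(h(x)-y)\cdot(h(x)-h(z))\big].$$
Symmetrization removes $y$. Indeed, by (3),
$$\kappa(x,z)+\kappa(z,x)=-2\theta\,u\Psi'(u).$$

An integration by parts in $\lambda$ gives
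$$v\Psi'(v)=\int_0^\infty(e^{-\lambda v}-1)(-\rho'(\lambda))\,d\lambda ,$$
and $-\lambda\rho'(\lambda)\ge\rho(\lambda)/2$ almost everywhere. With (4) and (5), we obtain
$$2(\mu,G(y)\mathcal P\mu)=-2\theta\int_0^\infty\mathcal Q_\lambda(\mu)(-\rho'(\lambda))\,d\lambda\le-\theta(\mu,\mathcal P\mu).\qquad■$$

### 4.3 Convergence of the observer

We can now prove the main result.

**Theorem 8.** *Let $F$ and $h$ be smooth on $\Omega$, and let $X=H^\sigma(\Omega)$ with $\sigma>n/2+1$. The following assertions are equivalent.*

1. *The system is regularly observable on $\Omega$.*
2. *For every $\beta<0$, there are a first-order gain and a constant $M$ with the following property. For every $x_0$, every $\hat f(0)$ with $\langle\hat f(0),1\rangle=1$, and every locally bounded measurable noise $\nu$, the solution of (2) driven by $y+\nu$ satisfies*
$$\|\hat f(t)-k_{x(t)}\|\le M\Big(e^{\beta t}\|\hat f(0)-k_{x_0}\|+\int_0^te^{\beta(t-s)}|\nu(s)|\,ds\Big). \tag{7}$$
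3. *For some $\beta<-\sup_\Omega\|F'\|$, some first-order gain makes the observer converge in norm at rate $\beta$.*

**PROOF.** **(1) implies (2).** Use the gain (6) with $\theta>\max\{\omega,2|\beta|\}$. The error solves
$$\dot\varepsilon=G(y+\nu)^*\varepsilon+b,\qquad (b(t),g)=-\sum_i\nu_i(t)\,(D_ig)(x(t)).$$
Since $H^\sigma\subset C^1$ and $D_i1=0$, we have $b(t)\in H_0^{-\sigma}$ and $\|b(t)\|_{-\sigma}\le C|\nu(t)|$.

To apply Lemma 7, we regularize. Write $G(y+\nu)=V_t\cdot\nabla+E(t)$. Let $\varepsilon_j$ solve
$$\dot\varepsilon_j=(V_t\cdot\nabla)^*\varepsilon_j+b_j,$$
where $\varepsilon_j(0)$ and $b_j$ are the Fourier truncations at order $j$ of $\varepsilon(0)$ and $E^*\varepsilon+b$. Then $\varepsilon_j$ is continuous in $H_0^{1-\sigma}$ and locally Lipschitz in $H^{-\sigma}$. By Duhamel's formula, $\varepsilon_j\to\varepsilon$ in $H^{-\sigma}$, locally uniformly in time. Consequently $b_j-E^*\varepsilon_j\to b$ in $L^1_{\rm loc}(\mathbb R_+;H_0^{-\sigma})$.

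Lemma 7 gives, almost everywhere,
$$\begin{aligned}\frac d{dt}|\varepsilon_j|_{\mathcal P}^2&=2(\varepsilon_j,G(y+\nu)\mathcal P\varepsilon_j)+2(b_j-E^*\varepsilon_j,\mathcal P\varepsilon_j)\\&\le-\theta|\varepsilon_j|_{\mathcal P}^2+2|b_j-E^*\varepsilon_j|_{\mathcal P}\,|\varepsilon_j|_{\mathcal P}.\end{aligned}$$
Integrating and letting $j\to\infty$ yields
$$|\varepsilon(t)|_{\mathcal P}\le e^{-\theta t/2}|\varepsilon(0)|_{\mathcal P}+\int_0^te^{-\theta(t-s)/2}|b(s)|_{\mathcal P}\,ds .$$
The equivalence of norms gives (7).

**(2) implies (3).** Take $\nu=0$.

**(3) implies (1).** Put $\Lambda_0=\sup\|F'\|$. Suppose that $z\ne x_0$ produces the same output as $x_0$. Then $\delta_{\varphi^t(z)}$ solves (2). Testing on the functions $\cos x_j$ and $\sin x_j$ gives
$$\|\delta_{\varphi^t(z)}-\delta_{x(t)}\|_{-\sigma}\ge c|\varphi^t(z)-x(t)|\ge ce^{-\Lambda_0t}|z-x_0|,$$
which contradicts convergence at a rate $\beta<-\Lambda_0$.

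Suppose next that $v\ne0$ and $h'(x(t))v(t)=0$ for all $t\ge0$, where $v(t)=(\varphi^t)'(x_0)v$. The formula $(\mu(t),g)=g'(x(t))v(t)$ defines a continuous curve in $H_0^{-\sigma}$. For $g\in\mathcal D$, we have $\frac d{dt}(\mu,g)=(\mu,Ag)$. Moreover $D_ig\in C^1$, so the product rule gives $(\mu,(h_i-y_i)D_ig)=0$. Thus $\mu$ solves the error equation. However,
$$\|\mu(t)\|_{-\sigma}\ge c|v(t)|\ge ce^{-\Lambda_0t}|v|,$$
which is again a contradiction. ■

The torus is only a convenient ambient space.

**Corollary 9.** *Let $F$ and $h$ be smooth near a compact forward invariant set $S\subset\mathbb R^n$ on which (1) is regularly observable. After rescaling, the system has an extension to $\Omega$, with additional output components that vanish on $S$, for which assertion 2 of Theorem 8 holds. In particular, for $x_0\in S$ and any $\beta<0$, an observer (2) driven by $y$ alone has a linear readout $\hat x$ with*
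$$|\hat x(t)-x(t)|\le Me^{\beta t}\|\hat f(0)-k_{x_0}\| .$$

**PROOF.** Rescale so that $S\subset(-\pi,\pi)^n$, and cut off $F$ and $h$ outside a neighborhood of $S$. Choose a smooth $\chi\ge0$ on $\Omega$ whose zero set is $S$. Append the outputs $\chi$, $\chi\cos x_j$ and $\chi\sin x_j$, $j=1,\dots,n$.

At time zero, these outputs distinguish any point outside $S$ from every other point, and they define an immersion outside $S$. The hypothesis covers the remaining pairs of points and tangent vectors. Hence Theorem 8 applies. For $x_0\in S$, the appended outputs are identically zero and need not be measured. Set $\hat x_j=\langle p_j,\hat f\rangle$, where $p_j$ is smooth on $\Omega$ and equals $x_j$ on $S$. ■

**Remark 10.** The nonlocal term in (6) cannot be dropped. If all $E_i$ vanish, (2) transports Dirac masses by diffeomorphisms of $\Omega$. For each $t$, some initial guess $\hat x_0$ is then carried to the point antipodal to $x(t)$, which rules out convergence in norm.

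## 5 The dual Koopman observer on the Hardy space on the polydisc

We now take $X=\mathbb H^2(\mathbb D^n)$, in which the monomials $e_\alpha=z^\alpha$ are orthonormal. The test space is $\mathcal D=D(A)=\{g\in X:F\cdot\nabla g\in X\}$.

**Assumption 1 (holomorphic flow).** The field $F$ is bounded and holomorphic on $\mathbb D^n$, $F(0)=0$, and $\varphi^t(\mathbb D^n)\subset\mathbb D^n$ for all $t\ge0$.

**Assumption 2 (contraction).** There are $t_1>0$ and $R\in(0,1)$ with $\varphi^{t_1}(\mathbb D^n)\subset R\,\mathbb D^n$.

**Assumption 3 (output map).** Each $h_i$ belongs to $\mathbb H^2(\mathbb D^n)$.

These conditions follow from the assumptions of Mohet et al. (2025) by the maximum principle. They allow resonances and Jordan blocks. We normalize $h(0)=0$ and write
$$J_F=F'(0),\qquad J_h=h'(0),\qquad \Lambda=\sum_j\|F_j\|_\infty .$$
A *finite-rank gain* consists of bounded operators $D_i$ with values in a finite-dimensional space of polynomials. Additive gains are of this type.

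### 5.1 Well-posedness

The next result answers the question raised before Proposition 13 of Mohet et al. For the one-variable theory, see Avicou et al. (2015).

**Proposition 11.** *Under Assumption 1, $K(t)$ is a strongly continuous semigroup on $\mathbb H^2(\mathbb D^n)$ with generator $A$, and $\|K(t)\|\le e^{\Lambda t}$.*

**PROOF.** Let $B$ and $f$ be holomorphic near the closed unit disc, with $\operatorname{Re}(\bar\zeta B(\zeta))\le0$ for $|\zeta|=1$. The flow $\chi_t$ of $B$ preserves the disc. Littlewood's bound (Cowen and MacCluer, 1995, Corollary 3.7) states that
$$\|f\circ\chi_t\|^2\le\frac{1+|\chi_t(0)|}{1-|\chi_t(0)|}\|f\|^2 .$$
Differentiation at $t=0$ gives
$$\operatorname{Re}\langle Bf',f\rangle\le|B(0)|\,\|f\|^2. \tag{8}$$

Fix $s\in(0,1)$ and put $F^s(z)=F(sz)/s$. By the Schwarz lemma, $|F_j^s|\le\|F_j\|_\infty$ and $|\varphi_j^t(sz)|\le s$ on the closed polydisc. The second bound implies that $\operatorname{Re}(\bar z_jF^s_j(z))\le0$ when $|z_1|=\dots=|z_n|=1$.

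For $g\in X$, the function $v(t,z)=g(\varphi^t(sz))$ is holomorphic near the closed polydisc and satisfies $\partial_tv=F^s\cdot\nabla v$. Apply (8) in the variable $z_j$, integrate over the other variables, and sum over $j$. This gives $\frac d{dt}\|v\|^2\le2\Lambda\|v\|^2$. Letting $s\to1$ proves the norm bound.

Since $F$ is bounded, $K(t)g\to g$ uniformly as $t\to0$ for every polynomial $g$. Strong continuity follows by density. Point evaluation shows that the generator is a restriction of $A$. Conversely, for $g\in D(A)$, the identity $K(t)g-g=\int_0^tK(s)Ag\,ds$ holds pointwise, hence in $X$. ■

For a finite-rank gain, (2) is thus a bounded perturbation of a generator, and it has a unique solution (Ball, 1977).

### 5.2 Reduction to polynomials

Let $P_d$ be the orthogonal projection onto the polynomials of degree at most $d$. Put $Q_d=I-P_d$ and $\mathcal V_d=P_dX_0$.

Since $\varphi^t(0)=0$, the range of $Q_d$ is invariant under $K(t)$. Hence $\mathcal V_d$ is invariant under $K(t)^*$ and $A^*$, and
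$$\|A^*|_{\mathcal V_d}\|\le\|AP_d\|\le\Lambda d .$$

Put $a=-(\log R)/t_1$. The Schwarz lemma gives $|\varphi^t(z)|_\infty\le R^{\lfloor t/t_1\rfloor}|z|_\infty$. In particular, every output $y$ is integrable on $\mathbb R_+$. For $|w|_\infty\le R$, we also have
$$\|Q_dk_w\|\le(|w|_\infty/R)^{d+1}(1-R^2)^{-n/2}.$$
Using these bounds for $t\ge t_1$, and Proposition 11 for $t<t_1$, we get
$$\|K(t)Q_d\|\le C\,(R^{-2}e^{-at})^{d+1},\qquad t\ge0, \tag{9}$$
with $C$ independent of $d$. Letting $d\to\infty$ shows that $K(t)$ is compact for large $t$.

**Lemma 12.** *Suppose that Assumptions 1–3 hold, that $D_i=P_dD_iP_d$, and that $a(d+1)\ge1-\beta$. Put $G_d(y)=P_dG(y)P_d$ and $\mathcal N=Q_dG(0)P_d$. If the transition matrix of $G_d(y(t))^*$ on $\mathcal V_d$ satisfies $\|\Phi(t,s)\|\le M_0e^{\beta(t-s)}$ for $t\ge s\ge0$, then*
$$\|\varepsilon(t)\|\le C^{d+1}M_0(1+\|\mathcal N\|)\,e^{\beta t}\|\varepsilon(0)\|,$$
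*where $C$ depends only on $F$.*

**PROOF.** The injection term lies in the invariant space $\mathcal V_d$, so $Q_d\varepsilon(t)=Q_dK(t)^*\varepsilon(0)$. By (9), its norm is at most $C^{d+1}e^{(\beta-1)t}\|\varepsilon(0)\|$. Testing the error equation on polynomials gives
$$\frac d{dt}P_d\varepsilon=G_d(y(t))^*P_d\varepsilon+\mathcal N^*Q_d\varepsilon .$$
The claim follows by variation of constants. ■

### 5.3 Exact convergence criteria

**Theorem 13.** *Suppose that Assumptions 1–3 hold, and let $\beta<0$. The following assertions are equivalent.*

1. *The pair of matrices $(J_h,J_F)$ is $\beta$-detectable.*
2. *Some finite-rank gain makes the observer converge in norm at rate $\beta$.*
3. *Some finite-rank gain makes the observer converge weakly at rate $\beta$.*

*The same equivalence holds for additive gains if $(J_h,J_F)$ is replaced by the pair $(C_h,A^*)$ on $X_0$.*

**PROOF.** **(1) implies (2).** Choose $d\ge1$ with $a(d+1)\ge1-\beta$. Choose a matrix $\ell$, with columns $\ell_i$, such that the eigenvalues of $J_F+\ell J_h$ have real part at most $\beta$. Set $D_i=(\ell_i\cdot\nabla)P_d$.

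On polynomials of degree at most $d$, the operator $G_d(0)=P_d\,(F+\ell h)\cdot\nabla$ is block triangular with respect to the degree. Modulo constants, its eigenvalues are nonempty sums of eigenvalues of $J_F+\ell J_h$, so their real parts are at most $\beta$. The difference $G_d(y(t))-G_d(0)$ is integrable in $t$. Gronwall's inequality therefore gives $\|\Phi(t,s)\|\le M_0e^{\beta_1(t-s)}$ for each $\beta_1>\beta$, and Lemma 12 applies.

In the additive case, the restriction of $(C_h,A^*)$ to $\mathcal V_d$ is $\beta$-detectable. Pole placement provides $L_i\in\mathcal V_d$ such that $A^*+LC_h$ has no eigenvalue on $\mathcal V_d$ with real part greater than $\beta$. This operator equals $G_d(y)^*$ on $\mathcal V_d$ for every $y$, so Lemma 12 applies again.

**(2) implies (3).** This is immediate.

**(3) implies (1).** Take $x_0=0$, so that $y=0$ and $k_{x(t)}=1$. Let $\mathcal S(t)$ be the semigroup generated by $G(0)^*$ on $X_0$. The perturbation has finite rank, so $\mathcal S(t)-K(t)^*$ is compact. Hence $\mathcal S(t)$ is compact for large $t$.

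By the spectral theory of eventually compact semigroups (Engel and Nagel, 2000, Section V.3), the spectral projection $\Pi$ of $G(0)^*$ for $\{\operatorname{Re}\lambda>\beta\}$ has finite rank. Moreover, $\|\mathcal S(t)(I-\Pi)\|=O(e^{\beta_1t})$ for all $\beta_1>\beta$.

Weak convergence then implies that $\langle\mathcal S(t)\Pi(k_z-1),g\rangle=O(e^{\beta_1t})$ for all $\beta_1>\beta$, $z\in\mathbb D^n$ and $g\in\mathcal D$. This function is an exponential polynomial whose exponents have real part greater than $\beta$, so it vanishes. The functions $k_z-1$ span a dense subspace of $X_0$. Thus $\Pi=0$, and every eigenvalue of $G(0)^*$ on $X_0$ has real part at most $\beta$.

Now let $J_Fv=\lambda v$ and $J_hv=0$, with $v\ne0$. Define $\psi\in\mathcal V_1$ by $\langle g,\psi\rangle=g'(0)v$. Then
$$\langle G(0)g,\psi\rangle=g'(0)J_Fv+\sum_i(D_ig)(0)\,(J_hv)_i=\lambda\langle g,\psi\rangle .$$
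Hence $G(0)^*\psi=\bar\lambda\psi$ and $\operatorname{Re}\lambda\le\beta$. In the additive case, an eigenvector of $A^*$ in $X_0\cap\ker C_h$ is an eigenvector of $G(0)^*$ with the same eigenvalue, and the same conclusion follows. ■

The additive part of Theorem 13 is a necessary and sufficient, norm-convergent form of Theorem 22 of Mohet et al. Given Proposition 11, it follows the classical method of spectrum decomposition (Curtain and Zwart, 2020).

The first part closes a gap pointed out in their paper. Under their assumptions, assertion 1 is their condition on the *principal* eigenfunctions. They show that it implies detectability, but their observer requires more.

### 5.4 Speed and overshoot

**Theorem 14.** *Suppose that Assumptions 1–3 hold.*

1. *Let $\beta\le-4\Lambda$, $d=\lfloor|\beta|/(4\Lambda)\rfloor$ and $N_d=\binom{n+d}{n}-1$. If an additive gain satisfies $\|\varepsilon(t)\|\le Me^{\beta t}\|\varepsilon(0)\|$ for all $t\ge0$ and $\varepsilon(0)\in X_0$, then*
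$$M\ge\tfrac15\,2^{\lfloor(N_d-1)/m\rfloor}.$$
*In particular, $\log M\ge c|\beta|^n$ for large $|\beta|$.*
2. *If $(J_h,J_F)$ is observable, then for every $\beta\le-2$ there is a finite-rank gain such that, for all $x_0$ and all initial guesses,*
$$\|\varepsilon(t)\|\le\big(|\beta|(1+Y)\big)^{C|\beta|}e^{\beta t}\|\varepsilon(0)\|,\qquad Y=\sup_{t\ge0}|y(t)|,$$
*where $C$ depends only on $F$ and $h$.*

**PROOF.** We prove assertion 1 here and assertion 2 in the appendix.

Put $\varrho=|\beta|/2$ and $B=A^*|_{\mathcal V_d}$, so that $\|B\|\le\varrho/2$. The resolvent $\mathcal R(s)$ of $A^*+LC_h$ on $X_0$ is holomorphic near the disc $|s|\le\varrho$, and its norm on this disc is at most $M/\varrho$. On $\mathcal V_d$, we have
$$Z(s):=\mathcal R(s)LC_h=\mathcal R(s)(s-B)-I .$$
Since $M\ge1$, it follows that $\|Z(s)\|\le5M/2$ for $|s|=\varrho$. Cauchy's theorem gives
$$v=-\frac1{2\pi i}\oint_{|s|=\varrho}Z(s)(s-B)^{-1}v\,ds,\qquad v\in\mathcal V_d .$$

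Let $k=\lfloor(N_d-1)/m\rfloor$. Since $mk<N_d=\dim\mathcal V_d$, some unit vector $v\in\mathcal V_d$ satisfies $C_hB^jv=0$ for $0\le j<k$. For this vector, the integrand equals $Z(s)(s-B)^{-1}(B/s)^kv$. Therefore
$$1\le\varrho\cdot\frac{5M}2\cdot\frac2\varrho\cdot2^{-k}=5M\,2^{-k}.\qquad■$$

The lower bound is related to the ill-conditioning of pole placement with few inputs (Mehrmann and Xu, 1996).

**Remark 15.** Mohet et al. suggest appending powers of $y$ to the output. On $\mathcal V_d$, only the monomials $h^\alpha$ with $1\le|\alpha|\le d$ contribute. The proof above therefore applies with $\binom{m+d}{m}$ in place of $m$. If $n>m$, it gives $\log M\ge c|\beta|^{n-m}$ for large $|\beta|$, however many powers are appended.

**Remark 16.** We have avoided the eigenfunction expansions in Proposition 17 of Mohet et al., because they can diverge. For $F(z)=-z(1-0.9z)$, the principal eigenfunction is $\phi(z)=z/(1-0.9z)$. The expansion $z=\sum_{j\ge1}(-0.9)^{j-1}\phi(z)^j$ diverges at $z=0.9$.

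## 6 Examples

**I) Repeated Koopman eigenvalues.** Consider
$$F(z)=-(3z_1,4z_2,5z_3),\qquad h=h_0+h_0^2,\qquad h_0=z_1+z_2+z_3 .$$
The eigenvalues of $J_F$ are simple and non-resonant. The monomials form an eigenbasis of $A^*$, and $h$ has a nonzero component on every nonconstant monomial whose eigenvalue exceeds $-9$.

Nevertheless, $\psi=2z_2^2-z_1z_3$ is an eigenvector with eigenvalue $-8$ that is orthogonal to every power of $h_0$. By Theorem 13, no additive gain converges, even weakly, at a rate $\beta<-8$. Appending powers of $y$ does not help. So when Koopman eigenvalues repeat, the hypothesis of Theorem 22 of Mohet et al. must be imposed on all eigenvectors, not just on a basis.

On the other hand, $(J_h,J_F)$ is observable. Multiplicative injection therefore achieves every rate.

**II) The Lorenz system.** Consider
$$\dot x_1=a(x_2-x_1),\qquad \dot x_2=rx_1-x_2-x_1x_3,\qquad \dot x_3=-bx_3+x_1x_2,$$
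with $y=(x_1,x_3)$ and arbitrary positive parameters $a,r,b$, including chaotic ones. Large sublevel sets of $x_1^2+x_2^2+(x_3-a-r)^2$ are compact and forward invariant.

The vector $(y_1,\dot y_1,y_2)$ is an invertible linear function of $x$, so the system is regularly observable. Corollary 9 gives a dual Koopman observer with any prescribed rate on each of these sets.

The same argument applies to any smooth equation $\ddot y=\Xi(y,\dot y)$ on a compact forward invariant set. This covers the Van der Pol oscillator and the damped bistable Duffing oscillator.

## 7 Conclusion and perspectives

With multiplicative injection, exponential convergence of a dual Koopman observer no longer requires a stable plant. For smooth dynamics on a torus, arbitrary rates are attainable with first-order gains exactly under regular observability. For contracting holomorphic flows on the polydisc, finite-rank gains suffice, and the attainable rates are determined by the linearization.

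Several questions remain. The constant $M$ in Theorem 8 comes from a compactness argument and is not quantified. We do not know whether the upper bound in Theorem 14 has the optimal order. Finally, we have not studied the discretization of the gain (6), which a numerical implementation would require.

## Appendix

### Proof of Proposition 6

The operator with kernel $\kappa$ maps $e^{i\xi\cdot x}$ to $\mathfrak a(x,\xi)e^{i\xi\cdot x}$, where
$$\mathfrak a(x,\xi)=\int_\Omega\kappa(x,x+w)e^{i\xi\cdot w}\,dw,\qquad\xi\in\mathbb Z^n,$$
is its symbol. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and suppose that
$$\|\mathfrak a(\cdot,\xi)\|_{C^N}\le C_0\langle\xi\rangle^{-2\sigma}. \tag{10}$$
In the orthonormal Fourier bases of $H^{-\sigma}$ and $H^\sigma$, the matrix entry from $\xi$ to $\xi+\eta$ is then at most
$$CC_0\langle\xi+\eta\rangle^\sigma\langle\xi\rangle^{-\sigma}\langle\eta\rangle^{-N}\le CC_0\langle\eta\rangle^{\sigma-N}.$$
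This bound is summable in $\eta$. By Schur's test, the operator maps $H^{-\sigma}$ to $H^\sigma$ with norm at most $CC_0$. If the left side of (10) is $o(\langle\xi\rangle^{-2\sigma})$, truncation in $\xi$ shows that the operator is compact.

*Proof of (1).* Use the variables $(x,w)$, with $z=x+w$. Both $u$ and $R$ vanish to second order at $w=0$. For $v\in\{u,R\}$ and $|\alpha|,|\gamma|\le N$, this gives
$$|\partial_x^\alpha\partial_w^\gamma v|\le C|w|^{\max\{2-|\gamma|,0\}}.$$
For $\lambda\ge1$, we deduce that $|\partial_x^\alpha\partial_w^\gamma(\lambda v)|\le C\lambda^{|\gamma|/2}(1+\lambda|w|^2)$.

Let $\kappa_\lambda$ denote either $e^{-\lambda u}$ or $\lambda Re^{-\lambda u}$. The chain rule and $u\ge c|w|^2$ yield
$$|\partial_x^\alpha\partial_w^\gamma\kappa_\lambda|\le C\lambda^{|\gamma|/2}e^{-c\lambda|w|^2}. \tag{11}$$
Integrating by parts with $(1-\Delta_w/\lambda)^{N/2}$, we find that the symbol of $\kappa_\lambda$ satisfies
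$$\|\mathfrak a_\lambda(\cdot,\xi)\|_{C^N}\le C\lambda^{-n/2}(1+|\xi|^2/\lambda)^{-N/2}. \tag{12}$$
Since $q+n/2=\sigma$ and $N>2\sigma$, integration against $\lambda^{-q-1}d\lambda$ over $[1,\infty)$ gives (10).

For $\lambda\le1$, the kernels $e^{-\lambda u}-1$ and $\lambda Re^{-\lambda u}$ are $O(\lambda)$ in $C^{2N}$. Their integrals against $\lambda^{-3/2}d\lambda$ are $C^{2N}$ kernels, whose symbols are $O(\langle\xi\rangle^{-N})$ in $C^N$. The same holds for constant kernels. Since
$$\Psi'(u)R=-\int_0^\infty\lambda Re^{-\lambda u}\rho(\lambda)\frac{d\lambda}\lambda,$$
both claims follow.

*Proof of (2).* We first find the leading part of the symbol $\mathfrak a$ of $\mathcal P$. Substitute $\lambda=s|\xi|^2$ and $w=v/|\xi|$. Up to a term that is $o(1)$ in $C^N$, the function $|\xi|^{2\sigma}\mathfrak a(x,\xi)$ equals
$$\int_{|\xi|^{-2}}^\infty s^{-q-1}\int_{|v|_\infty\le\pi|\xi|}e^{-s|\xi|^2u(x,\,x+v/|\xi|)}\,e^{iv\cdot\xi/|\xi|}\,dv\,ds .$$

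For fixed $v$, we have $|\xi|^2u(x,x+v/|\xi|)\to v^TW(x)v$ in $C^N(\Omega)$ as $|\xi|\to\infty$. By (11), the inner integrand has $C^N$ norm at most $Ce^{-cs|v|^2}$. By (12), the inner integral has $C^N$ norm at most $Cs^{-n/2}(1+1/s)^{-N/2}$. Dominated convergence therefore applies, uniformly in $\xi/|\xi|$. Evaluating the Gaussian integral gives
$$\|(\mathfrak a-\mathfrak a_W)(\cdot,\xi)\|_{C^N}=o(|\xi|^{-2\sigma}),$$
where
$$\mathfrak a_W(x,\xi)=\frac{\pi^{n/2}4^\sigma\,\Gamma(\sigma)}{\sqrt{\det W(x)}}\,\big(\xi^TW(x)^{-1}\xi\big)^{-\sigma},\qquad \mathfrak a_W(x,0)=0 .$$
Thus $\mathcal P$ differs from the operator $\operatorname{Op}(\mathfrak a_W)$ with symbol $\mathfrak a_W$ by a compact operator.

Let $\tilde W$ be a smooth symmetric matrix field close to $W$ in $C^N$. Then $\mathfrak a_{\tilde W}\ge c_0|\xi|^{-2\sigma}$ for $\xi\neq0$, with $c_0$ independent of $\tilde W$. Gårding's inequality for smooth elliptic symbols (Taylor, 1981, Chapter II) gives
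$$(\mu,\operatorname{Op}(\mathfrak a_{\tilde W})\mu)\ge c_1\|\mu\|_{-\sigma}^2-C\|\mu\|_{-\sigma-1/2}^2,$$
where $c_1>0$ depends only on $c_0$ and $n$. By the criterion (10), we can choose $\tilde W$ so that $\operatorname{Op}(\mathfrak a_W-\mathfrak a_{\tilde W})$ has norm at most $c_1/2$. Consequently,
$$(\mu,\mathcal P\mu)\ge\tfrac12c_1\|\mu\|_{-\sigma}^2-(\mu,\mathcal K\mu) \tag{13}$$
for a compact operator $\mathcal K:H^{-\sigma}\to H^\sigma$.

Next, we show that the form is definite. By (5) and density,
$$(\mu,\mathcal P\mu)\ge\int_1^2\mathcal Q_\lambda(\mu)\,\rho(\lambda)\frac{d\lambda}\lambda,\qquad\mu\in H_0^{-\sigma}.$$
If the left side vanishes, then $\mathcal Q_\lambda(\mu)=0$ for some $\lambda\in[1,2]$. By (4), $\mu$ annihilates $e^{-\lambda\|T\|^2}g$ for every polynomial $g$ in the linear coordinates of $T$. By compactness, finitely many of these coordinates form a $C^r$ embedding of $\Omega$. The Weierstrass approximation theorem then shows that such functions are dense in $C^r(\Omega)$, hence in $H^\sigma$. Therefore $\mu=0$.

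Finally, suppose that unit vectors $\mu_j\in H_0^{-\sigma}$ satisfy $(\mu_j,\mathcal P\mu_j)\to0$. A subsequence converges weakly. The form is nonnegative, hence weakly lower semicontinuous, so the limit is zero by the preceding paragraph. Then $(\mu_j,\mathcal K\mu_j)\to0$ along this subsequence, which contradicts (13). ■

### Proof of Theorem 14(2)

All constants in this proof depend only on $F$ and $h$. Take
$$d=\lceil(1+|\beta|)/a\rceil,\qquad\theta=2\Lambda d+|\beta|+\|J_F\| .$$
Both are of order $|\beta|$.

*A linear gain.* By observability, the equation
$$(J_F+\theta I)^*W+W(J_F+\theta I)=J_h^*J_h$$
has a positive definite solution. The entries of $W$ and $W^{-1}$ are rational in $\theta$, with no poles for $\theta>\|J_F\|$, so they are bounded by $\theta^C$. Put $\ell=-\frac12W^{-1}J_h^*$ and $\Gamma=J_F+\ell J_h$. Then $\Gamma^*W+W\Gamma=-2\theta W$, whence
$$\|\ell\|\le\theta^C,\qquad\|e^{t\Gamma}\|\le\theta^Ce^{-\theta t}.$$

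*A change of variables.* We solve the equation of Kazantzis and Kravaris (1998) up to degree $d$. Let $A_d=P_dAP_d$ act componentwise, and note that $\|A_d\|\le\theta/2$. The polynomial map
$$\Theta=-\int_0^\infty e^{s\Gamma}\ell\,e^{-sA_d}P_dh\,ds$$
has norm at most $\theta^C$, vanishes at $0$, and satisfies
$$A_d\Theta=\Gamma\Theta-\ell P_dh. \tag{14}$$
The linear part of (14) reads $(\Theta'(0)-I)J_F=\Gamma(\Theta'(0)-I)$. The spectra of $J_F$ and $\Gamma$ are disjoint, so $\Theta'(0)=I$.

On polynomials of degree at most $d$, define $Ug=P_d(g\circ\Theta)$. Consider the submultiplicative norm $|g|_\varrho=\sum_\alpha|g_\alpha|\varrho^{|\alpha|}$. For $\varrho\le1$, we have $|\Theta_j-z_j|_\varrho\le\theta^C\varrho^2$. Choose $\varrho=\theta^{-C_1}$, with $C_1$ so large that this is at most $\varrho/(3d)$. Then
$$|Ue_\alpha-e_\alpha|_\varrho\le\Big(\big(1+\tfrac1{3d}\big)^d-1\Big)\varrho^{|\alpha|}\le\tfrac12|e_\alpha|_\varrho .$$
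Thus $U$ is invertible, and $U$ and $U^{-1}$ have norm at most $2$ for $|\cdot|_\varrho$. In the Hardy norm, this gives $\|U^{\pm1}\|\le\theta^{Cd}$.

*The gain.* Set
$$D_i=U(\ell_i\cdot\nabla)U^{-1}P_d .$$
Then $D_i1=0$, and $\|\mathcal N\|\le\theta^{Cd}$ in the notation of Lemma 12. The chain rule and (14) give
$$G_d(y)\,Ug=U\big[(\Gamma z-\ell y)\cdot\nabla g\big].$$

Let $\chi(z)=e^{(t-s)\Gamma}z+\zeta$ be the flow of $\dot z=\Gamma z-\ell y$ from time $s$ to time $t$. Here $|\zeta|\le\theta^CY$. For $f\in\mathcal V_d$, the last identity yields
$$\langle\Phi(t,s)f,Ug\rangle=\langle f,U(g\circ\chi)\rangle=\big\langle f,U\big(g\circ\chi-g(\zeta)\big)\big\rangle,$$
since $f$ is orthogonal to $U1=1$. Every term in the Taylor expansion of $g\circ\chi-g(\zeta)$ contains at least one entry of $e^{(t-s)\Gamma}$ as a factor. Hence
$$\|\Phi(t,s)\|\le\big(\theta(1+Y)\big)^{Cd}e^{-\theta(t-s)} .$$
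Since $\theta\ge|\beta|$, Lemma 12 completes the proof. ■
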